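# Monochromatic Bi-Clustering with Many Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Wulff, Urner and Ben-David showed that the optimal monochromatic cost of a $K\times L$ bi-clustering can be approximated up to an additive $\epsilon$. Their algorithm, like the later schemes for this problem, takes time exponential in the number of groups. We obtain the same guarantee, over any finite domain, in time linear in the matrix and *quasi-polynomial* in $K$ and $L$, by allowing $\ln(4/\epsilon)$ times as many groups on each side. Without extra groups, our algorithm approximates the optimal agreement within $(1-1/e)^2$.

We prove three matching lower bounds. A factor of $(1-o(1))\ln(1/\epsilon)$ more groups is needed to escape NP-hardness, the ratio $(1-1/e)^2$ is optimal over large domains, and quasi-polynomial time is necessary under the randomized Satisfiability Hypothesis. We also show that exact optimization is NP-hard for all fixed $K,L\ge2$ on binary matrices without missing entries.

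## 1. Introduction

A bi-clustering summarizes a relation between two sets, such as genes and conditions, by grouping both sets and recording one value for each pair of groups. The *monochromatic cost* of Wulff et al. (2013) is the fraction of entries that this summary gets wrong.

Their main theorem finds a $K\times L$ bi-clustering of a binary matrix with cost at most $OPT+\epsilon$. The algorithm goes through the $2^{KL}$ possible tables of block values, up to symmetry. They identify the exponential dependence on $K$ and $L$ as its main drawback, and for larger values they turn to a heuristic. We ask what can be guaranteed when $K$ and $L$ are part of the input.

Our main contribution is one algorithm with three consequences. The table shows its dependence on $K$ and $L$ for a fixed domain and fixed accuracy.

| | Groups | Guarantee | Dependence on $K,L$ |
|---|---|---|---|
| Wulff et al. | $K\times L$ | cost $\le OPT+\epsilon$ | $2^{O(KL)}$ |
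| Corollary 5.4(a) | $\lceil K\ln\frac4\epsilon\rceil\times\lceil L\ln\frac4\epsilon\rceil$ | cost $\le OPT+\epsilon$ | $2^{O(\log K\log L)}$ |
| Corollary 5.4(b) | $K\times L$ | agreement ratio $(1-1/e)^2$ | $2^{O(\log K\log L)}$ |
| Corollary 5.4(c) | $K\times L$ | cost $\le OPT+\epsilon$ | $2^{O(K\log K+L\log L)}$ |

We then show that the number of groups in (a), the ratio in (b), and the running time of both are essentially the best possible. We also settle, in full generality, the two hardness conjectures of Wulff et al.

The body of the paper gives the results and the ideas behind them. Complete proofs are in the appendix.

## 2. Related Work

The scheme of Wulff et al. (2013) builds on the sampling method of Goldreich et al. (1998). For binary matrices without missing entries, the results of Fomin et al. (2018) and Ban et al. (2019) give the stronger guarantee $(1+\epsilon)OPT$. These algorithms are also exponential in the number of groups.

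Puolamäki et al. (2008) and Anagnostopoulos et al. (2012) cluster the rows and the columns independently. This scales to many groups but loses a constant factor in the cost, so it does not give a small additive error. Asteris et al. (2016) give a scheme for bipartite correlation clustering with any number of clusters. There the block values are prescribed, and $O(1/\epsilon)$ clusters always suffice.

If only the rows are grouped, the binary problem is hypercube segmentation. Kleinberg et al. (2004) approach segmentation by greedy selection of centers, and Alon & Sudakov (1999) obtain centers from majorities of small samples. Our one-sided subroutine combines these two ideas. The new step is a reduction from two sides to one that never guesses the table of block values.

Feige (2014) proved NP-hardness without missing entries for two row groups and unrestricted columns. Section 4 is a short extension of his construction. Theorems 6.1 and 6.2 start from the coverage instances of Feige (1998). Coverage is a familiar source of hardness for clustering (see Cohen-Addad et al., 2021), and Karthik & Minzer (2026) make intersections small by copying sets, as we do. The block layout in Theorem 6.3 comes from birthday repetition (Aaronson et al., 2014; see also Golowich, 2026). We add an encoding of the labels that withstands polynomially many extra groups.

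## 3. The Monochromatic Cost and Its Gain

### 3.1. Formal Definition

Let $D$ be a domain of size $q\ge2$, and let $M\in(D\cup\{\star\})^{m\times n}$, where $\star$ marks a missing entry. A $K\times L$ *bi-clustering* $(P,Q)$ partitions the rows into at most $K$ groups and the columns into at most $L$ groups. Label each block by a most frequent non-$\star$ value.

The cost $Mon(P,Q)$ is the number of non-$\star$ entries that differ from their block's label, divided by $mn$. The agreement is $Agr(P,Q)=1-Mon(P,Q)$. We write $OPT_{K,L}$ for the least cost and $Agr_{K,L}$ for the largest agreement.

### 3.2. Gain over Random Labels

Represent each entry by a vector $v_{ij}\in\mathbb R^D$. Set $v_{ij}=0$ if $M_{ij}=\star$, and otherwise $v_{ij}(a)=\mathbf 1[M_{ij}=a]-1/q$. These vectors lie in the convex set
$$\mathcal B=\Big\{z\in\mathbb R^D:\ \sum_a z(a)=0,\ \|z\|_2\le1\Big\}.$$
The function $\phi(z)=\max_a z(a)$ is convex and 1-Lipschitz for $\|\cdot\|_2$, and it maps $\mathcal B$ into $[0,1]$.

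Let $v(R,C)$ be the mean of $v_{ij}$ over $i\in R$ and $j\in C$, counting multiplicities when $R$ or $C$ is a tuple. Put $w(R)=|R|/m$ and $w(C)=|C|/n$, and define
$$Gain(P,Q)=\sum_{R\in P,\ C\in Q}w(R)\,w(C)\,\phi(v(R,C)).$$
Its maximum over $K\times L$ bi-clusterings is $Gain_{K,L}$. If $\mu$ is the fraction of missing entries, counting within each block gives
$$Agr(P,Q)=\mu+\frac{1-\mu}{q}+Gain(P,Q).\tag{1}$$
So an additive error means the same thing for cost, agreement and gain. By convexity, refining a partition never decreases the gain.

## 4. NP-Hardness

Wulff et al. proved NP-hardness when missing entries are allowed and $2\le K\le L\le q^{K-1}$, or symmetrically. They conjectured that neither the missing entries nor the upper bound on $L$ is needed.

**Theorem 4.1.** *For all fixed $K,L\ge2$ and every domain with at least two values, computing $OPT_{K,L}$ is NP-hard on matrices without missing entries.*

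**Proof Sketch:** On the signed incidence matrix of a graph, $K$ row groups earn at most the size of a maximum $K$-cut, and $K$ column groups suffice to earn that much. We then replace the zeros by pseudo-random blocks of signs.

## 5. A Quasi-Polynomial Approximation Algorithm

The algorithm receives an accuracy $0<\epsilon\le1/2$ and budgets $K'\ge K$ and $L'\ge L$. It returns a $K'\times L'$ bi-clustering that competes with the best $K\times L$ one. Set
$$\rho(x)=1-e^{-x},\qquad \eta=\epsilon/37,\qquad t=\lceil\eta^{-2}\rceil,\qquad s=\lceil\eta^{-2}\ln(2K'/\eta)\rceil .$$

### 5.1. Algorithm Overview

The first ingredient solves the problem when one side is fixed. A *one-sided instance* consists of vectors $z_{ir}\in\mathcal B$, indexed by rows $i$ and coordinates $r$, and a probability vector $\omega$ on the coordinates. Writing $z(R,r)$ for the mean of $z_{ir}$ over $i\in R$, its objective is
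$$F(P)=\sum_{R\in P}w(R)\sum_r\omega_r\,\phi(z(R,r)).$$
Let $F_K$ be the maximum over partitions into at most $K$ groups.

**Procedure** Group$(z,\omega,K,K')$

1. Draw $N=\lceil(K/\eta)^t\ln(1/\eta)\rceil$ independent uniform $t$-tuples of rows. Each tuple $I$ defines a *candidate* $c$, with $c_r\in\arg\max_a z(I,r)(a)$.
2. Compute the scores $u(i,c)=\sum_r\omega_rz_{ir}(c_r)$.
3. If $K<1/\eta$, search exhaustively for at most $K$ candidates maximizing $\sum_i\max_cu(i,c)$. Group the rows by their best chosen candidate.
4. Otherwise, choose $K'-1$ candidates greedily for the function
$$g(\mathcal C)=\frac1m\sum_i\max\big(\{0\}\cup\{u(i,c):c\in\mathcal C\}\big).$$
Rows with no positive score on a chosen candidate form one group. Group the other rows by their best chosen candidate.

**Lemma 5.1.** *Group returns a partition $P$ into at most $K'$ groups with $\mathbb E F(P)\ge\rho(K'/K)F_K-7\eta$. If step 3 is used regardless of $K$, it returns at most $K$ groups and $\mathbb EF(P)\ge F_K-6\eta$.*

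The second ingredient is a short description of the optimal column partition $Q^*$. Call a group $C\in Q^*$ *large* if $w(C)\ge\eta/L$. Let $\nu$ be the following distribution on $[n]^t$: pick a large group with probability proportional to its size, then pick $t$ independent uniform columns from it.

**Lemma 5.2.** *Let $Q^*$ have at most $L$ groups, and draw $J_1,\dots,J_s$ independently from $\nu$. The one-sided instance with $z_{ir}=v(i,J_r)$ and uniform $\omega$ satisfies*
$$\mathbb E\max_{|P|\le K'}\big|F(P)-Gain(P,Q^*)\big|\le11\eta .$$

Thus $st=O(\epsilon^{-4}\log(K'/\epsilon))$ columns predict the value of *every* row partition against $Q^*$, even though most groups of $Q^*$ may go unsampled. So few columns can be found by random restarts.

**Algorithm 1** Sketch and Alternate

1. **repeat** $T=\lceil5\eta^{-1}(L/\eta)^{st}\rceil$ times:
   - Draw $J_1,\dots,J_s$ independently and uniformly from $[n]^t$.
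   - Set $z_{ir}=v(i,J_r)$ and $P=$ Group$(z,\text{uniform},K,K')$.
   - For columns $j$ and groups $R\in P$, set $z'_{jR}=v(R,j)$ and $\omega_R=w(R)$.
   - Set $Q=$ Group$(z',\omega,L,L')$.
2. **return** the pair $(P,Q)$ of least cost.

### 5.2. Algorithm Analysis

**Theorem 5.3.** *With probability at least $0.99$, Algorithm 1 returns a $K'\times L'$ bi-clustering with*
$$Gain(P,Q)\ \ge\ \big(1-e^{-K'/K}\big)\big(1-e^{-L'/L}\big)\,Gain_{K,L}-\epsilon .$$
*Its running time is $qmn\cdot\exp\!\big(O(\epsilon^{-4}\log(K'/\epsilon)\log(L'/\epsilon))\big)$, with an absolute constant in the exponent.*

Repetition makes the failure probability as small as desired.

**Corollary 5.4.** *Let $\mathcal T=qmn\cdot\exp(O(\epsilon^{-4}\log(K/\epsilon)\log(L/\epsilon)))$ and $\rho_0=(1-1/e)^2$. Each of the following can be found with probability at least $0.99$.*

*(a) In time $\mathcal T$, a $\lceil K\ln\frac4\epsilon\rceil\times\lceil L\ln\frac4\epsilon\rceil$ bi-clustering of cost at most $OPT_{K,L}+\epsilon$.*

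*(b) In time $\mathcal T$, for $\epsilon\le(1-\rho_0)/q$, a $K\times L$ bi-clustering of agreement at least $\big(\rho_0+\frac{1-\rho_0}q-\epsilon\big)Agr_{K,L}$.*

*(c) In time $\mathcal T\cdot\exp(O(\epsilon^{-2}(K\log\frac K\epsilon+L\log\frac L\epsilon)))$, a $K\times L$ bi-clustering of cost at most $OPT_{K,L}+\epsilon$.*

For binary matrices, part (b) gives the ratio $0.699$.

## 6. Limits of Approximation

In this section $K$ and $L$ are part of the input, and no entries are missing. The first two theorems exclude quasi-polynomial algorithms, unless all of NP has randomized quasi-polynomial algorithms.

We begin with the number of groups in Corollary 5.4(a). Even its leading constant is optimal.

**Theorem 6.1.** *Fix $\tau\in(0,1)$. For every sufficiently small $\epsilon>0$ it is NP-hard, on binary matrices, to find a bi-clustering of cost at most $OPT_{K,L}+\epsilon$ with at most $(1-\tau)K\ln(1/\epsilon)$ row groups and any number of column groups.*

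Theorem 5.3 loses one factor on each side. Both losses are unavoidable, along the whole trade-off curve.

**Theorem 6.2.** *Fix $\lambda_1,\lambda_2\ge1$ and $0<\tau\le1-\rho(\lambda_1)\rho(\lambda_2)$. Over some fixed finite domain it is NP-hard, under randomized reductions, to find a $\lfloor\lambda_1K\rfloor\times\lfloor\lambda_2K\rfloor$ bi-clustering of agreement at least $(\rho(\lambda_1)\rho(\lambda_2)+\tau)Agr_{K,K}$.*

For the running time we assume the *randomized Satisfiability Hypothesis* (Stearns & Hunt, 1990; MIT Hardness Group, 2026). It says that for no $\tau>0$ can 3SAT formulas of size $\ell$ be decided with bounded error in time $2^{O(\ell^{1-\tau})}$.

**Theorem 6.3.** *Assume this hypothesis. For every integer $C\ge1$ there is $\epsilon>0$ with the following property. For no $\tau>0$ does a randomized algorithm running in time $\exp(O(\log^{2-\tau}(mn)))$ find, on binary matrices, a $K^C\times L^C$ bi-clustering of gain at least $Gain_{K,L}/C-\epsilon$.*

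In particular, no such algorithm achieves cost $OPT_{K,L}+\epsilon$. We may always take $K\le m$ and $L\le n$, so parts (a) and (b) of Corollary 5.4 run in time $\exp(O(\log^2(mn)))$ for fixed $\epsilon$ and $q$. The exponent 2 is therefore optimal.

**Proof Sketch:** Each row carries one bit for every label of every vertex in a small bin of a Label Cover instance. A good partition records one bit per vertex, namely the bit of the correct label. A partition into $K^C$ groups holds only $O(C)$ bits of information per vertex, so it can be decoded into a labeling.

## 7. Conclusions

The exponential dependence on $K$ and $L$ disappears once about $\ln(1/\epsilon)$ times as many groups are allowed, and below this threshold the problem is NP-hard. Two gaps remain. Our exponent depends on the accuracy through $\epsilon^{-4}$, against $\epsilon^{-2}$ in Wulff et al., so their scheme is still faster when $K$ and $L$ are small compared with $1/\epsilon$. Also, Theorem 6.2 needs a large domain, and we do not determine the best agreement ratio for binary matrices without extra groups.

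## Appendix A. Proofs for Section 4

All our reductions first build a *list matrix* $W$, whose cells hold lists $W_{ij}(0),\dots,W_{ij}(J-1)$ of $J$ symbols. Its agreement under $(P,Q)$ is the fraction of all list items that equal the label of their block, the label being a most frequent symbol. For $D=\{\pm1\}$ the gain is the agreement minus $1/2$. It equals half the weighted average of the absolute block means.

The next two lemmas generalize the Hadamard gadget of Feige (2014).

**Lemma A.1.** *Let $J\ge2$, $\kappa\ge1$ and $h=J^\kappa$. For $\alpha,\beta\in\mathbb Z_J^\kappa$ let $\Xi(\alpha,\beta)=\langle\alpha,\beta\rangle\bmod J$. For each $y\in\mathbb Z_J$, the matrix $Z_y(\alpha,\beta)=\mathbf 1[\Xi(\alpha,\beta)=y]-1/J$ has spectral norm at most $h2^{-\kappa/2}$.*

*Proof.* For $0<a<J$ let $F_a=(e^{2\pi\mathrm i\,axx'/J})_{x,x'\in\mathbb Z_J}$. The entries of $F_aF_a^*$ are $J\cdot\mathbf 1[a(x-x')\equiv0]$, so $\|F_a\|^2=J\gcd(a,J)\le J^2/2$. The claim follows from
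$$Z_y=\frac1J\sum_{a\ne0}e^{-2\pi\mathrm i\,ay/J}F_a^{\otimes\kappa}.\qquad\square$$

**Lemma A.2.** *Fix $J\ge2$. Given an $m\times n$ list matrix $W$, an integer $K_0$ and $\zeta>0$, one can construct in time $\mathrm{poly}(mnK_0/\zeta)$ a matrix $M$ without missing entries such that $|Agr_{K,L}(M)-Agr_{K,L}(W)|\le\zeta$ whenever $\min(K,L)\le K_0$.*

*Proof.* Take the least $\kappa\ge1$ with $J\sqrt{K_0}\,2^{-\kappa/2}\le\zeta$, and set $M_{(i,\alpha),(j,\beta)}=W_{ij}(\Xi(\alpha,\beta))$.

Let $W'$ be the list matrix that holds the whole list $W_{ij}$ in each of these cells. It has the same optima as $W$. Indeed, a labeled bi-clustering of $W$ can be copied to $W'$. Conversely, keeping one random copy of each row and column of $W'$ preserves the agreement with the given labels in expectation.

Now fix a $K\times L$ bi-clustering of $M$ with arbitrary block labels. Let $Y_{ijy}(\alpha,\beta)$ indicate that the cell $((i,\alpha),(j,\beta))$ receives the label $W_{ij}(y)$. The agreements of $M$ and $W'$ with these labels differ by the mean over $i,j$ of $h^{-2}\sum_y\langle Z_y,Y_{ijy}\rangle$. Each $Y_{ijy}$ has rank at most $K_0$ and Frobenius norm at most $h$, hence nuclear norm at most $h\sqrt{K_0}$. By Lemma A.1 the difference is at most $\zeta$ in absolute value. $\square$

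**Proof of Theorem 4.1.** It suffices to treat $D=\{\pm1\}$ and $K\le L$. Computing the size $c^*$ of a maximum $K$-cut of a graph $(V,E)$ is NP-hard: for $K=2$ this is Max-Cut, and for $K\ge3$ it decides $K$-colorability.

Orient the edges arbitrarily. Let $W$ have rows $V$ and columns $E$. The cell $(x,e)$ holds $(1,1)$ if $x$ is the tail of $e$, $(-1,-1)$ if $x$ is its head, and $(1,-1)$ otherwise.

Suppose a row partition cuts $c$ edges. With singleton column groups, the absolute block sums of the cell means add up to $2c$, and no column partition does better. Now group the edges by the row group of their tail, which takes at most $K\le L$ groups. Within a block, all nonzero column sums then have the same sign, so the total is again $2c$.

Hence $Agr_{K,L}(W)=\frac12+c^*/(|V||E|)$. Apply Lemma A.2 with $K_0=K$ and $\zeta=1/(3|V||E|)$. The optimum of the resulting matrix determines $c^*$. $\square$

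## Appendix B. Proofs for Section 5

We use three standard facts.

- **Sampling.** If $\hat z$ is the mean of $t$ independent copies of a random vector in $\mathcal B$, then $\mathbb E\|\hat z-\mathbb E\hat z\|_2\le t^{-1/2}\le\eta$.
- **Greedy selection** (Nemhauser et al., 1978). If $g$ is monotone and submodular with $g(\emptyset)=0$, then $k$ greedy steps reach at least $(1-(1-1/K)^k)\max_{|\mathcal C|\le K}g(\mathcal C)$.
- **Vector contraction** (Maurer, 2016). Let $f=(f_1,\dots,f_s)$ range over a finite subset of $(\mathbb R^D)^s$, and let $\phi$ be 1-Lipschitz for $\|\cdot\|_2$. For independent uniform signs $\xi_r,\xi_{ra}$,
$$\mathbb E\max_f\sum_r\xi_r\phi(f_r)\le\sqrt2\,\mathbb E\max_f\sum_{r,a}\xi_{ra}f_r(a).$$

**Proof of Lemma 5.1.** Fix a partition $P^*$ attaining $F_K$. Its groups with $w(R)<\eta/K$ have total weight at most $\eta$. For any other group $R$, some sampled tuple lies inside $R$, except with probability at most $(1-(\eta/K)^t)^N\le\eta$.

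When such a tuple exists, the first one, $I$, is uniform on $R^t$. Let $c^R$ be its candidate. For each coordinate $r$,
$$z(R,r)(c^R_r)\ge\phi(z(R,r))-2\|z(I,r)-z(R,r)\|_2 ,$$
so the expected loss is at most $2\eta$. For a group that is small or contains no tuple, let $c^R$ be any candidate. The loss is then at most 2. Therefore
$$Y:=\frac1m\sum_{R\in P^*}\sum_{i\in R}u(i,c^R)\quad\text{satisfies}\quad\mathbb EY\ge F_K-6\eta .$$

For every set $R$ and candidate $c$, the quantity $\sum_r\omega_r\phi(z(R,r))$ is nonnegative and is at least the mean of $u(i,c)$ over $R$. So step 3 gives $F(P)\ge Y$, and step 4 gives $F(P)\ge g(\mathcal C)$ for the chosen set $\mathcal C$.

The function $g$ is monotone and submodular, and $g(\{c^R:R\in P^*\})\ge Y$. Hence step 4 gives $F(P)\ge(1-(1-1/K)^{K'-1})Y$. In that step $1/K\le\eta$, so
$$(1-1/K)^{K'-1}\le(1-1/K)^{K'}+1/K\le e^{-K'/K}+\eta .$$
Taking expectations and using $F_K\le1$ finishes the proof. $\square$

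**Proof of Lemma 5.2.** For a row set $R$ put
$$f(R)=\sum_{C\in Q^*}w(C)\phi(v(R,C)),\qquad\hat f(R)=\frac1s\sum_r\phi(v(R,J_r)).$$
Then $F(P)-Gain(P,Q^*)=\sum_{R\in P}w(R)(\hat f(R)-f(R))$.

*Bias.* The groups of $Q^*$ that are not large have total weight at most $\eta$. If $J$ is drawn from a group $C$, the sampling fact gives $\mathbb E|\phi(v(R,J))-\phi(v(R,C))|\le\eta$. Hence $|\mathbb E\hat f(R)-f(R)|\le2\eta$ for every $R$.

*Uniform deviation.* Let $\mathcal R$ consist of all row sets with $w(R)\ge\eta/K'$. Fix the tuples and define
$$G_i=\sum_{r,a}\xi_{ra}z_{ir}(a),\qquad G^*=\max\Big(0,\ \max_{R\in\mathcal R}\frac1{|R|}\sum_{i\in R}G_i\Big).$$
Since $\sum_{r,a}z_{ir}(a)^2\le s$, we have $\mathbb Ee^{\theta G_i}\le e^{\theta^2s/2}$ for $\theta>0$. By convexity, every $R\in\mathcal R$ satisfies
$$\exp\Big(\frac\theta{|R|}\sum_{i\in R}G_i\Big)\le\frac1{|R|}\sum_{i\in R}e^{\theta G_i}\le\frac{K'}{\eta}\cdot\frac1m\sum_{i=1}^me^{\theta G_i}.$$
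The right side does not depend on $R$, so $\mathbb Ee^{\theta G^*}\le(2K'/\eta)e^{\theta^2s/2}$. Jensen's inequality and the best choice of $\theta$ give
$$\mathbb EG^*\le\sqrt{2s\ln(2K'/\eta)}\le\sqrt2\,\eta s .$$

Apply symmetrization and then vector contraction to the maps $J\mapsto v(R,J)$ for $R\in\mathcal R$, together with the zero map. For either choice of sign,
$$\mathbb E\max\Big(0,\ \max_{R\in\mathcal R}\pm\big(\hat f(R)-\mathbb E\hat f(R)\big)\Big)\le\frac{2\sqrt2}s\,\mathbb EG^*\le4\eta .$$
Adding the two signs and the bias gives $\mathbb E\max_{R\in\mathcal R}|\hat f(R)-f(R)|\le10\eta$.

Finally, in a partition into at most $K'$ groups, the groups outside $\mathcal R$ have total weight at most $\eta$. Since $|\hat f-f|\le1$, they add at most $\eta$. $\square$

**Proof of Theorem 5.3.** Let $(P^*,Q^*)$ attain $Gain_{K,L}$, and put $\rho_1=\rho(K'/K)$ and $\rho_2=\rho(L'/L)$.

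First consider an ideal round, in which the tuples are drawn from $\nu$. Use Lemma 5.1, the bound $F_K\ge F(P^*)$, and Lemma 5.2 for both $P^*$ and $P$. This gives
$$\mathbb E\,Gain(P,Q^*)\ge\rho_1Gain_{K,L}-29\eta .$$
Given $P$, the objective in the second call to Group is exactly $Q\mapsto Gain(P,Q)$, and $Q^*$ has at most $L$ groups. By Lemma 5.1,
$$\mathbb E\,Gain(P,Q)\ge\rho_1\rho_2Gain_{K,L}-36\eta .$$
Gains lie in $[0,1]$, so an ideal round reaches $\rho_1\rho_2Gain_{K,L}-37\eta$ with probability at least $\eta$.

A tuple inside a large group $C$ has $\nu$-probability at most $|C|^{-t}\le(L/\eta)^tn^{-t}$. All other tuples have probability zero. A real round therefore succeeds with probability at least $\eta(\eta/L)^{st}$, and all $T$ rounds fail with probability at most $e^{-5}<0.01$.

It remains to bound the time. We have $\ln T=O(\epsilon^{-4}\log(K'/\epsilon)\log(L/\epsilon))$. The candidate lists have sizes $\exp(O(\epsilon^{-2}\log(K/\epsilon)))$ and $\exp(O(\epsilon^{-2}\log(L/\epsilon)))$. Step 3 runs only for fewer than $1/\eta$ groups, and then it tries $\exp(O(\epsilon^{-3}\log(1/\epsilon)))$ choices. A round takes $qmn$ times a polynomial in these three quantities and in $s,t,K',L'$. This gives the stated bound. $\square$

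**Proof of Corollary 5.4.** For (a), run the algorithm with accuracy $\epsilon/2$, and note that $\rho_1\rho_2\ge1-\epsilon/2$.

For (b), take $K'=K$ and $L'=L$. By (1), the agreement is at least $\rho_0Agr_{K,L}+\big(\frac{1-\rho_0}q-\epsilon\big)$. The bracket is nonnegative and $Agr_{K,L}\le1$, which gives the claim.

For (c), take $K'=K$ and $L'=L$ and always use step 3. The proof above then holds with $\rho_1=\rho_2=1$. The two searches try $\exp(O(\epsilon^{-2}K\log(K/\epsilon)))$ and $\exp(O(\epsilon^{-2}L\log(L/\epsilon)))$ choices. $\square$

## Appendix C. Proofs for Section 6

A reduction may decide its input outright. In particular, instances of bounded size are solved by brute force, so we assume that all instances are large.

### C.1. Label Cover and Coverage

A Label Cover instance is a bipartite multigraph $(U,V,E)$ with alphabets $\Sigma,\Gamma$ and a map $\pi_e:\Sigma\to\Gamma$ for each edge. Its value is the largest fraction of edges $e=(u,v)$ for which a labeling has $\pi_e(\text{label}(u))=\text{label}(v)$.

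For every fixed $\delta\in(0,1/2]$, 3SAT reduces in polynomial time to distinguishing value 1 from value at most $\delta$, with alphabets of constant size. Either one of the following can be required.

- **(LC1)** $|\Sigma|\le\delta^{-O(1)}$ (Arora et al., 1998; Raz, 1998).
- **(LC2)** $|E|\le\ell^{1+o(1)}$ for formulas of size $\ell$ (Moshkovitz & Raz, 2010).

In both cases we may assume that each side of the graph is regular, with degrees at most a constant $\Delta$. This is the usual expander replacement, which we recall.

Place a $\Delta_0$-regular expander on the edges at a vertex $x$, with nontrivial normalized eigenvalues at most $\theta$ in absolute value. Make one copy of $x$ for each such edge. Replace each edge $e$ at $x$ by $\Delta_0$ edges with the same constraint, attached to the copies that neighbor $e$ in the expander. Compare any new labeling with the one that gives $x$ the label of a random copy. The expander mixing lemma, applied to each label, shows that the value rises by at most $\theta$ times the alphabet size. Doing this on one side and then on the other gives degrees $\Delta_0^2$ and $\Delta_0$. It keeps the alphabets, preserves value 1, and multiplies $|E|$ by a constant. So it suffices to start from soundness $\delta/2$ and take $\theta$ small.

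The next lemma follows Feige (1998). We include the proof because we need the bound on $d$.

**Lemma C.1.** *Fix an integer $\lambda\ge1$ and $0<\gamma\le1/2$, and put $\psi(y)=(1-\gamma)e^{-y/(1-\gamma)^2}$. There are constants $s_0$ and $2\le d\le(\lambda/\gamma)^{O(1)}$ for which 3SAT reduces in polynomial time to a set $X$, an indexed family $\mathcal S$ of subsets, and an integer $K\le|X|$, such that:*

1. *Every set has at most $s_0$ elements, and every element lies in exactly $d$ sets.*
2. *If the formula is satisfiable, some $K$ sets cover $X$.*
3. *Otherwise, any $K'\le\lambda K$ sets miss at least a $\psi(K'/K)$ fraction of $X$.*

*Proof.* Put $k=\lceil1/\gamma\rceil$, $\Lambda=2k\lambda/\gamma$ and $\delta=\gamma/(k\Lambda)^2$, and use (LC1). Let $K=|U|$ and $d=k|\Sigma|$.

The elements are the tuples $(v,e_1,\dots,e_k,f)$, where $e_i=(u_i,v)$ are edges at $v$ and $f:\Gamma\to[k]$. The set $S_{u,\sigma}$ contains this element if $u_i=u$ and $f(\pi_{e_i}(\sigma))=i$ for some $i$. These sets have bounded size, and each element lies in at most $d$ of them. The sets of a satisfying labeling cover every element: take $i=f(\text{label}(v))$.

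Now suppose the value is at most $\delta$. A choice of $K'$ sets gives lists $A(u)\subseteq\Sigma$ of mean size $K'/K$. Call $(v,e_1,\dots,e_k)$ *good* if the sets $\pi_{e_i}(A(u_i))$ are pairwise disjoint.

For a random tuple, some $A(u_i)$ has more than $\Lambda$ labels with probability at most $\gamma/2$. For fixed $i\ne j$, let $p$ be the probability that both lists have at most $\Lambda$ labels and their projections meet. Label each $u$ randomly from its list. Independently, label each $v$ by projecting a random listed label along a random edge at $v$. This satisfies an expected fraction at least $p/\Lambda^2$ of the edges, so $p\le\Lambda^2\delta$. A union bound shows that a tuple is good with probability at least $1-\gamma$.

For a good tuple, a random $f$ is uncovered with probability at least $(1-1/k)^a$, where $a=\sum_i|A(u_i)|$. We have $\mathbb E[a\mid\text{good}]\le kK'/((1-\gamma)K)$ and $(1-1/k)^k\ge e^{-1/(1-\gamma)}$. Jensen's inequality now gives item 3.

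If some element lies in no set, the formula is unsatisfiable. Otherwise, add singleton sets until every element lies in exactly $d$ sets. Each singleton is contained in an original set, so the optimal coverage does not change. $\square$

### C.2. Proof of Theorem 6.1

Choose $\gamma$ with $(1-\tau)/(1-\gamma)^2\le1-\tau/2$, and apply Lemma C.1 with $\lambda=\lceil(1-\tau)\ln(1/\epsilon)\rceil$. Then $\psi:=\psi(\lambda)=\Omega(\epsilon^{1-\tau/2})$ and $d\le\mathrm{polylog}(1/\epsilon)$. For small $\epsilon$ we therefore have $\psi/(8d)>3\epsilon$. Put
$$\zeta=\psi/8,\qquad H=d^2/\zeta^2,\qquad B=\lceil\lambda H^2s_0/\zeta\rceil .$$

*Making intersections small.* Replace each set by $B$ copies. Replace each element by $B^d$ elements, one for each way of choosing a copy of each of its $d$ sets. A new element belongs to the $d$ copies it chooses. Call the new ground set $\hat X$. Two distinct new sets share at most $s_0B^{d-2}$ elements. In the satisfiable case, $KB$ new sets cover $\hat X$.

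Choosing a fraction $y_S$ of the copies of each $S$ covers the fraction $\mathbb E_{x\in X}[1-\prod_{S\ni x}(1-y_S)]$ of $\hat X$. This function is monotone, and it is convex along every line that trades one coordinate against another. So its maximum subject to $\sum_Sy_S\le\lambda K$ is attained at a 0/1 vector, by the pipage argument of Ageev & Sviridenko (2004). In the unsatisfiable case, any $\lambda KB$ new sets therefore miss at least a $\psi$ fraction of $\hat X$. From now on, $S$ ranges over the new sets.

*The matrix.* Assign to the sets distinct rows $\chi_S$ of a Hadamard matrix whose order $L$ is the least power of two that suffices. Let $W$ have rows $\hat X$ and columns $[L]$, with the list $(\chi_S(j))_{S\ni x}$ in cell $(x,j)$. Singleton column groups are best, and with them a row partition $P$ has gain
$$\frac1{2d|\hat X|}\sum_{R\in P}\mathbb E_j\Big|\sum_S\chi_S(j)\,|R\cap S|\Big| .$$

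*Satisfiable case.* Use at most $KB$ groups, each contained in a set. If $R\subseteq S'$, multiply the inner sum by $\chi_{S'}(j)$. Orthogonality shows that the expectation is at least $|R|$. Thus $Gain_{KB,L}(W)\ge1/(2d)$.

*Unsatisfiable case.* Let $|P|\le\lambda KB$, and put $a_R=\max_S|R\cap S|$. Then $\sum_Ra_R\le(1-\psi)|\hat X|$.

Call $S$ *heavy* for $R$ if $|R\cap S|>\zeta^2|R|/d$. Since $\sum_S|R\cap S|=d|R|$, there are at most $H$ heavy sets, and the other sets contribute at most $\zeta^2|R|^2$ to $\sum_S|R\cap S|^2$. By Bonferroni's inequality,
$$\sum_{S\text{ heavy}}|R\cap S|\le|R|+H^2s_0B^{d-2}.$$
By Cauchy–Schwarz and orthogonality, the expectation for $R$ is at most
$$\Big(\sum_S|R\cap S|^2\Big)^{1/2}\le\sqrt{a_R(|R|+H^2s_0B^{d-2})}+\zeta|R|\le\frac{a_R+|R|+H^2s_0B^{d-2}}2+\zeta|R| .$$
Sum over $R$, using $|\hat X|=|X|B^d$ and $K\le|X|$. The gain is at most
$$\frac{1-\psi/2+2\zeta}{2d}=\frac1{2d}-\frac\psi{8d}<\frac1{2d}-3\epsilon .$$

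Apply Lemma A.2 with $K_0=\lambda KB$ and error $\epsilon$, and use the group numbers $(KB,L)$. A solution as in the theorem has gain at least $1/(2d)-2\epsilon$ exactly when the formula is satisfiable. $\square$

### C.3. Proof of Theorem 6.2

Let $r=\rho(\lambda_1)\rho(\lambda_2)$. Apply Lemma C.1 with $\lambda=\lceil\max(\lambda_1,\lambda_2)\rceil$ and with $\gamma$ so small that $(1-\psi(\lambda_1))(1-\psi(\lambda_2))\le r+\tau/2$. Put $\zeta=\tau/(10d^2)$ and $q=\lceil2/\zeta^2\rceil$.

Draw a uniformly random function $H:\mathcal S\times\mathcal S\to D$. Let $W$ have rows and columns indexed by $X$. The cell $(x,y)$ lists the $d^2$ symbols $H(S,T)$ with $S\ni x$ and $T\ni y$.

*Satisfiable case.* Group both sides according to a cover. In a block contained in $S\times T$, the symbol $H(S,T)$ appears in every list. Hence $Agr_{K,K}(W)\ge d^{-2}$.

*Unsatisfiable case.* Consider any bi-clustering within the budgets. A random list item of a block $R\times C$ comes from the pair $(S,T)$ with probability
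$$p_{ST}=\frac{|R\cap S|\,|C\cap T|}{d^2|R||C|}.$$
Let $c(R,C)$ be the probability that two independent items come from different pairs but carry the same symbol. If a symbol has frequency $f$ and its heaviest pair has probability $p$, then $c(R,C)\ge f^2-pf\ge(f-p)^2$. So every frequency is at most $\max_{S,T}p_{ST}+\sqrt{c(R,C)}$.

Averaged over the blocks, the first term factors into a row part and a column part, and item 3 of Lemma C.1 bounds each. With $\bar c$ the weighted average of $c(R,C)$, we get
$$Agr(P,Q)\le(r+\tau/2)d^{-2}+\sqrt{\bar c}.$$

We claim that with probability $1-o(1)$, every bi-clustering has $\bar c\le\zeta^2$. Let $I$ be the set of incidences $(x,S)$ with $x\in S$, and write $S_a$ for the set of $a\in I$. Draw $a$ uniformly from $I$. Then draw $a'$ uniformly among the incidences whose element is in the same row group as that of $a$. Draw $b,b'$ independently in the same way for the columns. Then
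$$\bar c=\Pr\big[(S_a,S_b)\ne(S_{a'},S_{b'})\text{ and }H(S_a,S_b)=H(S_{a'},S_{b'})\big].$$

Both transitions are doubly stochastic. By Birkhoff's theorem, it suffices to bound this probability when $a\mapsto a'$ and $b\mapsto b'$ are permutations of $I$. For fixed permutations, its expectation over $H$ is at most $1/q\le\zeta^2/2$. Changing one value $H(S,T)$ changes it by at most $2|S||T|/|I|^2$, and the squares of these bounds sum to at most $4s_0^2/|I|^2$. By McDiarmid's inequality it exceeds $\zeta^2$ with probability at most $\exp(-\zeta^4|I|^2/(8s_0^2))$. A union bound over the $(|I|!)^2$ pairs of permutations proves the claim.

Apply Lemma A.2 with $K_0=\lambda K$ and error $\zeta$. In the satisfiable case, a solution as in the theorem has agreement at least $(r+\tau)d^{-2}-\zeta$. In the unsatisfiable case it has agreement at most $(r+\tau/2)d^{-2}+2\zeta$, which is smaller. $\square$

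### C.4. Proof of Theorem 6.3

Put $\Lambda=(200C^2)^2$ and $\delta=(100C\Lambda)^{-2}$, and use (LC2). Let $N=\lceil\sqrt{|E|}\rceil$ and $B=300\Delta$.

*Bins and slots.* Throw the vertices of each side independently into $N$ bins. Each edge then lies in a pair of bins. The expected number of edges in the pair of a given edge is at most $2\Delta+|E|/N^2\le3\Delta$. Discard the edges of all pairs that hold more than $B$ edges. By Markov's inequality, applied twice, at least half of the edges are kept with probability at least $0.98$.

Both $|U|/N$ and $|V|/N$ are $\Theta(\sqrt{|E|})$. By Chernoff's bound, with probability $1-o(1)$ the left and right bins have at most $d_U=\lceil2|U|/N\rceil$ and $d_V=\lceil2|V|/N\rceil$ vertices, respectively. Assume that both events hold. Give every pair of bins $B$ slots, and put its kept edges in distinct slots.

*The matrix.* Identify $[B]\times\{\pm1\}^\Sigma$ with $\mathbb Z_J$, where $J=B2^{|\Sigma|}$. Take $\Xi$ and $h$ from Lemma A.1, with a constant $\kappa$ such that
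$$2^{|\Sigma|}|\Sigma|^2\,2^{-\kappa/2}\le\delta/B.\tag{2}$$
Thus $\Xi(\alpha,\beta)$ selects a slot and a sign vector $\xi$. For uniform $\alpha,\beta$, each slot is selected with probability between $1/(2B)$ and $2/B$.

The rows of $W$ are the triples $(i,\alpha,g)$, where $i$ is a left bin and $g\in\{\pm1\}^{[d_U]\times\Sigma}$. Each vertex $u$ of the bin has its own position in $[d_U]$, and we write $g_{u,\sigma}$ for its bits. The columns are the analogous triples $(j,\beta,g')$ with $g'\in\{\pm1\}^{[d_V]\times\Gamma}$.

If the selected slot of the pair $(i,j)$ holds the edge $e=(u,v)$, the cell lists two copies of each of the signs
$$\xi_\sigma\,g_{u,\sigma}\,g'_{v,\pi_e(\sigma)}\qquad(\sigma\in\Sigma).$$
If the slot is empty, the cell holds a balanced list of the same length. Set
$$K=Nh2^{d_U},\qquad L=Nh2^{d_V},\qquad g_0=\frac{|E|}{2|\Sigma|BN^2}\ge\frac1{8|\Sigma|B}.$$
For large instances, $\ln K\le2|U|/N$ and $\ln L\le2|V|/N$.

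Consider a bi-clustering in which $(i,\alpha)$ is constant on each row group and $(j,\beta)$ is constant on each column group. For $u$ in bin $i$, let $b_{u,\sigma}(\alpha,g)$ be the mean of the bit $(u,\sigma)$ over the group of the row $(i,\alpha,g)$. Define $b'$ likewise for the columns. Let $A_e$ be the event that the slot of $e$ is selected. Then
$$Gain=\frac1{2|\Sigma|N^2}\sum_{e\text{ kept}}\mathbb E\big[\mathbf 1_{A_e}|X_e|\big],\qquad X_e=\sum_\sigma\xi_\sigma\,b_{u,\sigma}\,b'_{v,\pi_e(\sigma)},\tag{3}$$
where the expectation is over uniform $\alpha,\beta,g,g'$.

*Satisfiable case.* Group the rows by $i$, $\alpha$ and the bits $g_{u,\text{label}(u)}$, and group the columns likewise. This is a $K\times L$ bi-clustering with $|X_e|=1$ throughout. By (3), $Gain_{K,L}(W)\ge g_0/4$.

*Unsatisfiable case.* Take any $K^C\times L^C$ bi-clustering, and refine it by $(i,\alpha)$ and $(j,\beta)$. The gain does not decrease, and each class $(i,\alpha)$ is split into at most $K^C$ groups. Put
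$$p_u(\sigma)=\mathbb E\,b_{u,\sigma}^2,\qquad p_v(\sigma')=\mathbb E\,(b'_{v,\sigma'})^2,\qquad Y_e=\sum_\sigma p_u(\sigma)\,p_v(\pi_e(\sigma)).$$

**Step 1: the partition holds little information.** We use the entropy proof of Chang's inequality (Impagliazzo et al., 2014). Within a class, the mutual information between $g$ and its group is at most $C\ln K$. The bits of $g$ are independent, so this is at least the sum of the mutual informations of the single bits with the group. By Pinsker's inequality, the bit $(u,\sigma)$ contributes at least $\frac12\mathbb E_g\,b_{u,\sigma}^2$. Averaging over $\alpha$ and summing over the bins gives
$$\mathbb E_u\|p_u\|_1\le\frac{2CN\ln K}{|U|}\le4C .$$
In the same way, $\mathbb E_v\|p_v\|_1\le4C$.

**Step 2: decoding.** Call a vertex $x$ *light* if $\|p_x\|_1\le\Lambda$. Label the vertices independently, so that a light vertex $x$ receives each label $\sigma$ with probability at least $p_x(\sigma)/\Lambda$. An edge with two light endpoints is then satisfied with probability at least $Y_e/\Lambda^2$. Hence
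$$\mathbb E_e\big[Y_e\,\mathbf 1[\text{both endpoints light}]\big]\le\Lambda^2\delta .$$
By regularity and Step 1, the remaining edges form a fraction at most $8C/\Lambda$. Also $Y_e\le\|p_u\|_1$, so $\mathbb E_eY_e\le4C$. Cauchy–Schwarz on each of the two parts gives
$$\mathbb E_e\sqrt{Y_e}\le\Lambda\sqrt\delta+\sqrt{32C^2/\Lambda}\le0.04/C .$$

**Step 3: bounding the gain.** Expand $\mathbb E[\mathbf 1_{A_e}X_e^2]$ as a sum over $\xi$, $\sigma$ and $\sigma'$. After averaging over $g$ and $g'$, each term has the form
$$\xi_\sigma\xi_{\sigma'}\,\mathbb E_{\alpha,\beta}\big[\mathbf 1[\Xi(\alpha,\beta)=(\text{slot}(e),\xi)]\,f(\alpha)f'(\beta)\big].$$
Here $f=\mathbb E_g[b_{u,\sigma}b_{u,\sigma'}]$ and $f'=\mathbb E_{g'}[b'_{v,\pi_e(\sigma)}b'_{v,\pi_e(\sigma')}]$. Both are bounded by 1 in absolute value and do not depend on $\xi$.

By Lemma A.1, replacing the indicator by $1/J$ changes each term by at most $2^{-\kappa/2}$. After the replacement, the terms with $\sigma\ne\sigma'$ cancel in the sum over $\xi$. With (2), this yields $\mathbb E[\mathbf 1_{A_e}X_e^2]\le(Y_e+\delta)/B$. Since $\Pr[A_e]\le2/B$, Cauchy–Schwarz gives $\mathbb E[\mathbf 1_{A_e}|X_e|]\le\sqrt{2(Y_e+\delta)}/B$. By (3) and Step 2,
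$$Gain\le\sqrt2\,g_0\big(0.04/C+\sqrt\delta\big)\le g_0/(8C).$$

*Conclusion.* Set $\epsilon=1/(200C|\Sigma|B)$, so that $3\epsilon<g_0/(8C)$. Apply Lemma A.2 with $K_0=K^C$ and error $\epsilon$. In the satisfiable case, a solution as in the theorem has gain at least $g_0/(4C)-2\epsilon$. In the unsatisfiable case it has gain at most $g_0/(8C)+\epsilon$, which is smaller.

The matrix has size $\exp(O(\sqrt{|E|}))$ and is built within that time. We may assume $\tau<1$. An algorithm as in the theorem would then decide 3SAT with bounded error in time $\exp(\ell^{1-\tau/2+o(1)})$, contradicting the hypothesis. $\square$
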